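# Community Detection with More Centroids than Edges: A Sharp Threshold for the Generic VEC-SBM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block model with $K$ communities has about $K^2/2$ blocks, each with its own unknown connection probability and, if the edges carry covariates, its own unknown centroid. Likelihood-based clustering methods estimate these parameters, which suggests that $m$ edges can resolve at most about $\sqrt m$ communities. We determine the true limit for the Vectorial Edges Covariates Stochastic Block Model (VEC-SBM) with i.i.d. block parameters. For every diverging $K=o(n/\log n)$, we find a sharp threshold at which the optimal misclustering rate drops from $1$ to $0$. Above it, we obtain the optimal error exponent and the exact recovery threshold. When $m\gg n\log n$, the number of recoverable communities is an explicit constant times $m/\sqrt{n\log K}$. In particular, exact recovery is possible while almost every block is empty. The results include the SBM with a random connectivity matrix and no covariates.

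## 1 Introduction

The edges of a network often come with content, such as the text of a message. Braun and Sugiyama (2024) model this by the VEC-SBM, in which each edge of a Stochastic Block Model (SBM) carries a Gaussian vector. Its mean, the centroid, depends on the communities of the two endpoints. Their algorithm alternates between estimating the block parameters and updating the partition. In one experiment (their Scenario 3), they draw the centroids at random and observe that the accuracy is not very sensitive to the number of communities.

We ask how far this can go: **how many communities can be recovered when the block parameters are generic and unknown?** Random parameters keep the communities well separated for any $K$. On the other hand, their number grows like $K^2$. Once it exceeds the number of edges, most blocks are empty and their empirical centroids are not even defined.

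Recovery nevertheless remains possible far beyond this point. The information then comes from the rare pairs of edges that share a block.

**Our contributions.**

- We prove an all-or-nothing transition at $K^2\Psi(\nu)=2n\log K$. Here $\nu$ is the mean number of edges per block, and $\Psi(\nu)$ is the information in one block with its parameter integrated out. The same formula holds whether $\nu$ diverges, stays bounded or vanishes.
- Above the transition, we determine the optimal misclustering exponent with its constant, and hence the exact recovery threshold.
- The optimal estimator takes exponential time. We also show that a polynomial-time test recovers the partition once the average degree is of order $\sqrt{n\log n}$, whatever the value of $K$.

**Related Work.** We know of no earlier sharp threshold for a block model whose unknown, unstructured parameters outnumber its edges.

- *Fixed number of communities.* Sharp rates are governed by pairwise Chernoff-type divergences (Abbe and Sandon, 2015; Yun and Proutière, 2016; Xu et al., 2020). Braun and Sugiyama (2024) obtain the VEC-SBM exponent up to a constant factor. Parameter estimation has no first-order cost in these settings.
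- *Many communities.* Chen and Xu (2016) study planted partitions, which have two parameters. Chen et al. (2016) treat large label alphabets with a known channel. With free parameters, Choi et al. (2012) allow $K=O(\sqrt n)$ at polylogarithmic degree. Peixoto (2013) finds a resolution limit of order $\sqrt m$ for the minimum description length method.
- *Graph alignment.* Edges sharing a latent weight also appear in Gaussian graph alignment. There, Vassaux and Massoulié (2025) prove an all-or-nothing threshold for a fixed number of complete graphs. Even and Ganassali (2025) treat a growing number, up to constants. Their weights are fully observed and weakly correlated, whereas we observe a single sparse graph.
- *Borrowed tools.* We use the integrated likelihood (see Côme and Latouche, 2015) and leave-one-out refinement (Gao et al., 2017). Our exponent has the form of the random coding exponent of Gallager (1965), in its Poisson version (Wyner, 1988). The main new step is Lemma 5, which controls the likelihood of all partitions without estimating any parameter.

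**Notations.** We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. "W.h.p." means with probability $1-o(1)$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The symmetric difference is $\triangle$. The standard Gaussian density on $\mathbb R^d$ is $\varphi$.

## 2 Model and algorithm description

### 2.1 The generic VEC-SBM

Node $i\in[n]$ has a label $z_i\in[K]$, and $\mathcal C_a=\{i:z_i=a\}$. Given the labels and symmetric parameters $(\Pi_{ab},\mu_{ab})$, the pairs $i<j$ are independent. The edge indicator $A_{ij}$ is Bernoulli$(\Pi_{z_iz_j})$, and each present edge carries a covariate $G_{ij}\sim\mathcal N(\mu_{z_iz_j},I_d)$.

**Assumption 1** (Generic parameters). *We have $\Pi_{ab}=1-e^{-pw_{ab}}$. The parameters $\theta_{ab}=(w_{ab},\mu_{ab})$, $a\le b$, are i.i.d. from a fixed law $\pi$ with compact support in $(0,\infty)\times\mathbb R^d$. This law is not a point mass, and $\mathbb Ew=1$.*

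**Assumption 2** (Many communities). *The labels are i.i.d. uniform and independent of the parameters. Moreover $K\to\infty$, $K=o(n/\log n)$ and $p=o(1)$.*

Both assumptions hold throughout, so $\Pi_{ab}\sim pw_{ab}$. If $w\equiv1$, the graph alone carries no information. If $d=0$, there are no covariates. Estimators may use $K$, $p$ and $\pi$, but not the $\theta_{ab}$.

The misclustering rate $r(\hat z,z)$ is the fraction of wrong labels, minimized over permutations of $[K]$. We set
$$s=n/K,\qquad D=np,\qquad \nu=ps^2,\qquad \nu_*=\min(1,\nu),\qquad \Lambda=D\nu_* .$$
Thus $s$ is the typical community size, $D$ the average degree and $\nu$ the mean number of edges in a block.

### 2.2 Algorithm description

Let $f_\theta=w\,\varphi(\cdot-\mu)$ and $\bar f=\mathbb Ef_\theta$. The *sample* $X$ of a set of node pairs consists of its *points*, the covariates observed on these pairs, and its *exposure* $u$, which is $p$ times the number of pairs. Define
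$$\ell(X)=\int e^{-u(w-1)}\prod_{y\in X}\frac{f_\theta(y)}{\bar f(y)}\,d\pi(\theta).$$
Let $f_X$ be the posterior mean of $f_\theta$ when $X$ is viewed as a Poisson process of intensity $uf_\theta$. Then
$$\frac{\ell(X\cup\{y\})}{\ell(X)}=\frac{f_X(y)}{\bar f(y)},\qquad \partial_u\log\ell(X)=1-\int f_X. \tag{2.1}$$
If $\theta\sim\pi$ and $X_u$ is such a process, we put $\Psi(u)=\mathbb E\log\ell(X_u)$.

The score of a labeling $z'$ is $L(z')=\sum_{b\le b'}\log\ell(X_{bb'}(z'))$, where $X_{bb'}(z')$ is the sample between its classes $b$ and $b'$. Let $\epsilon_n=(\log n/s)^{1/3}$, and let $\mathcal Z$ be the set of labelings whose class sizes all lie within $(1\pm\epsilon_n)s$. By Chernoff's bound $z\in\mathcal Z$ w.h.p., and we work on this event. Put $s_0=\lfloor(1-\epsilon_n)s\rfloor-1$.

By passing to subsequences, we may assume that $\nu$ is bounded or that $\nu\to\infty$. We define a predictor $\hat f(X)$ in each case.

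- If $\nu$ is bounded, $\hat f(X)$ is $f_X$ computed with exposure $\nu$.
- If $\nu\to\infty$, then $\hat f(X)=f_{\hat\theta}$. In the coordinates $(w,w\mu)$, $\hat\theta$ is the projection of $\nu^{-1}\sum_{y\in X}(1,y)$ onto the convex hull $\Theta$ of the support of $\pi$.

> **Algorithm 1.** Let $\eta_n\to0$ slowly enough. Run steps 1–3 for each node $i$.
>
> 1. *Rough labels.* For each $U\subset[n]\setminus\{i\}$ of size $s_0$, delete the edges touching $W=U\cup\{i\}$. Let $\hat z^W$ maximize the resulting score over $\mathcal Z$.
> 2. *Cores.* Let $\hat X_l(U)$ be the observed sample between $U$ and $\{j\notin W:\hat z^W_j=l\}$. Accept $U$ if $\sum_l\log\ell(\hat X_l(U))\ge(1-\eta_n)K\Psi(\nu)$. Choose a maximal family $(U_b)$ of accepted sets whose pairwise intersections are smaller than $s/2$.
> 3. *Classification.* Let $\hat F_{bj}=\hat f(\hat X_l(U_b))$ with $l=\hat z_j^{U_b\cup\{i\}}$. Attach $i$ to the core maximizing $\sum_jA_{ij}\log\hat F_{bj}(G_{ij})$.
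>
> **Output.** Label each node by the core of the run $i=1$ that overlaps its own core most.

**Computational complexity.** The searches are exhaustive, so the algorithm serves only to locate the statistical limit. Section 4.2 gives an efficient but suboptimal alternative.

## 3 Analysis method and main results

We first define the relevant information measures and state the results. We then prove the main lemmas. The supplementary material completes the proofs.

### 3.1 Information in a block

In the *Poisson model*, pair $ij$ carries Poisson$(pw_{z_iz_j})$ edges with independent covariates. Keeping one edge per occupied pair gives the VEC-SBM, and we call the discarded edges *duplicates*. It suffices to prove lower bounds in the Poisson model. There, $e^{L(z')}$ is the likelihood ratio of $z'$ against the null model in which every pair has intensity $p\bar f$.

The total information is
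$$T=\tfrac12K^2\Psi(\nu).$$
For $\rho\in[0,1]$, let $\alpha=1/(1+\rho)$, $F=f_{X_\nu}$ and $m_\rho(y)=\mathbb EF(y)^\alpha$. The error exponent is
$$\mathcal E=\max_{0\le\rho\le1}\{\mathcal E_0(\rho)-\rho\log K\},\qquad \mathcal E_0(\rho)=D\Big(1-\int m_\rho^{1+\rho}\Big).$$
Put $\Phi(f)=\int f\log(f/\bar f)$ and $k(y,y')=\mathbb E[f_\theta(y)f_\theta(y')]/(\bar f(y)\bar f(y'))$. The two limiting constants are
$$I=\mathbb E\Phi(f_\theta),\qquad I_1=\iint(k\log k-k+1)\,\bar f\otimes\bar f .$$

Fix $\omega(y)=C_0(1+\|y\|)\ge1$ such that $|\log(f/f')|\le\omega$ for all mixtures $f,f'$ of the $f_\theta$, $\theta\in\Theta$. All integrals $\int\bar fe^{\lambda\omega}$ are finite. The *weight* of a set $X$ of edges is $\omega(X)=\sum_{y\in X}\omega(y)$.

Changing an exposure by $u$ multiplies the posterior density by $e^{O(u)}$. In particular, if $X$ has no point,
$$|\log(f_X/\bar f)|\lesssim\min(1,u)\,\omega,\qquad \Big|1-\int f_X\Big|\lesssim\min(1,u). \tag{3.1}$$

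**Lemma 1.** *(i) $\Psi'$ is nondecreasing and $\Psi'(u)\asymp\min(1,u)$. Moreover $\Psi'(u)\to I$ as $u\to\infty$, and $\Psi'(u)\sim I_1u$ as $u\to0$.*

*(ii) There is $c\in(0,1/2]$, depending only on $\pi$, with the following property. Let $q$ be a probability vector and let the $\theta_j$ be i.i.d. from $\pi$. If $X$ has exposure $u$ and intensity $u\sum_jq_jf_{\theta_j}$, then*
$$\mathbb E\log\ell(X)\le(1-c+c\max_jq_j)\,\Psi(u).$$

*Proof.* (i) Differentiating with (2.1) and using $\mathbb E\int f_{X_u}=1$ gives $\Psi'(u)=\mathbb E\Phi(f_{X_u})$. Since $f_{X_u}$ is a martingale in $u$, both $\Psi'(u)$ and $v(u)=\mathbb E\int(f_{X_u}-\bar f)^2$ are nondecreasing. The martingale converges to $f_\theta$, which gives the limit $I$. Expanding over samples with zero or one point gives $I_1$.

One-point samples also give $\liminf_{u\to0}v(u)/u>0$, because $k\not\equiv1$. The intensities are uniformly bounded, so $\Phi$ is strongly convex on them for the $L^2$ norm. Together with (3.1), this yields
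$$\min(1,u)\lesssim v(u)\lesssim\Psi'(u)\lesssim\min(1,u).$$

(ii) By Gibbs' inequality, $\mathbb E\log\ell(X)$ is at most the Kullback–Leibler divergence $\Psi_q(u)$ of the law of $X$ from that of a Poisson process of intensity $u\bar f$. As in (i), $\Psi_q'(u)=\mathbb E\Phi(\mathbb E[\sum_jq_jf_{\theta_j}\mid X])$.

We can generate $X$ by thinning and superposing independent samples $Z_j$ of intensities $uf_{\theta_j}$. Jensen's inequality and strong convexity then give
$$\Psi_q'(u)\le\mathbb E\Phi\Big(\sum_jq_jf_{Z_j}\Big)\le\Psi'(u)-c'(1-\|q\|^2)v(u).$$
Use $v\asymp\Psi'$ and $\|q\|^2\le\max_jq_j$, and integrate. ∎

It follows that $\Psi$ is convex and $T\asymp n\Lambda$. Since $K\nu=sD$, the condition $T\gtrsim n\log K$ implies
$$\Lambda\gtrsim\log K,\qquad K\nu_*\gg\log K,\qquad np^2=o(\Lambda). \tag{3.2}$$

### 3.2 Recovery guarantee

**Theorem 1.** *Suppose that $T\ge(1+\varepsilon)n\log K$ for a fixed $\varepsilon>0$. Then $\mathcal E\asymp\Lambda\to\infty$, and there is an estimator such that w.h.p.*
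$$r(\hat z,z)\le e^{-(1-o(1))\mathcal E}.$$
*In particular, it achieves exact recovery if also $\mathcal E\ge(1+\varepsilon)\log n$.*

*Sketch of the proof.* Step 1 of Algorithm 1 misclassifies $o(n)$ nodes, but these may include entire communities. Step 2 finds every community up to $o(s)$ nodes. This is accurate enough for step 3 to match an oracle that knows all the other labels. See Appendix A.

### 3.3 Lower bound

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and let $\hat z$ be any estimator.*

*(i) If $T\le(1-\varepsilon)n\log K$, then $r(\hat z,z)\to1$ in probability.*

*(ii) If $T\ge(1+\varepsilon)n\log K$ and $\mathcal E\le(1-\varepsilon)\log n$, then w.h.p. $r(\hat z,z)\ge e^{-(1+o(1))\mathcal E}$. In particular, exact recovery fails w.h.p.*

*Sketch of the proof.* In (i), the labelings correlated with $z$ have negligible posterior mass. In (ii), many nodes can be relabeled at little cost in likelihood. See Appendix B.

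Lemma 1(i) turns the two theorems into explicit thresholds.

**Corollary 1.** *The optimal misclustering rate drops from $1$ to $0$ at the average degree $D^*$ that solves $T=n\log K$, and*
$$D^*\sim\frac{2\log K}{I}\quad\text{if }K^2\ll n\log K,\qquad\quad D^*\sim2K\sqrt{\frac{\log K}{I_1n}}\quad\text{if }K^2\gg n\log K.$$

**Remark 1.** In the first regime, the condition says that $nD/2$ edges, each worth $I$ nats, must pay for the entropy $n\log K$ of the labels. In the second regime, the critical number of edges is $m\sim K\sqrt{n\log K/I_1}=o(K^2)$. A fraction $1-o(1)$ of the blocks is then empty, so nothing can be learned about their centroids beyond the prior, to first order.

### 3.4 Oracle error

**Lemma 2.** *If $T\ge n\log K$, then $\mathcal E\asymp\Lambda$.*

*Proof.* Let $\xi=\log(F/\bar f)$. Then $|\xi|\le\omega$, and $\mathbb E|\xi|\lesssim\nu_*\omega$ by (3.1). Since $\int m_\rho^{1+\rho}=\int\bar f\,(\mathbb Ee^{\alpha\xi})^{1+\rho}$, the first two derivatives of $\mathcal E_0$ are $O(\Lambda)$. Also $\mathcal E_0(0)=0$, and
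$$\mathcal E_0'(0)=D\Psi'(\nu)\ge D\Psi(\nu)/\nu=2T/n\ge2\log K .$$
Thus $\mathcal E_0'(0)-\log K\gtrsim\Lambda$, and a small constant $\rho$ gives the lower bound. ∎

When $\nu\to\infty$, we now replace $F$ by $f_\theta$. By martingale convergence, this changes $\mathcal E_0$ by $o(\Lambda)$, uniformly in $\rho$. In both cases $\mathbb E[f_\theta\mid F]=F$.

For $t\in\mathbb R^3$, define
$$h_t(\theta;g_1,g_2,g_3)=\int f_\theta\Big(\prod_{e=1}^3(g_e^\alpha/m_\rho)^{t_e}-1\Big),\qquad \Gamma(t)=D\,\mathbb Eh_t(\theta;F,F',F''),$$
where $F',F''$ are independent copies of $F$. Using $1-\alpha\rho=\alpha$ and $\mathbb EF^\alpha=m_\rho$, we get
$$\Gamma(-\rho,0,0)=\Gamma(-\rho,1,0)=\Gamma(-\rho,1,1)=-\mathcal E_0(\rho). \tag{3.3}$$

Let $J$ be a set of nodes, possibly empty, with $\max_a|J\cap\mathcal C_a|=o(s)$. Let $X_{bl}$ be the Poisson sample between $\mathcal C_b\setminus J$ and $\mathcal C_l\setminus J$. The *oracle predictors* are $F_{bl}=\hat f(X_{bl})$ if $\nu$ is bounded, and $F_{bl}=f_{\theta_{bl}}$ if $\nu\to\infty$.

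**Lemma 3.** *Assume (3.2), and let $t$ be a bounded deterministic sequence. W.h.p., uniformly over distinct $a,b,b'$,*
$$p\sum_{j\notin J}h_t(\theta_{az_j};F_{az_j},F_{bz_j},F_{b'z_j})=\Gamma(t)+o(\Lambda),\qquad p\sum_{j\notin J}\Big(1-\int F_{az_j}\Big)=o(\Lambda).$$

*Proof.* Condition on $z$ and group the terms by $l=z_j$. Each group has coefficient $(1+o(1))D/K$. The three groups $l\in\{a,b,b'\}$ contribute $O(D/K)=o(\Lambda)$, and the others are independent.

The terms are bounded. For bounded $\nu$, they are $O(\nu)$ unless one of the samples involved has a point, by (3.1). So their second moments are $O(\nu_*)$. Replacing the exposures by $\nu$ changes their means by $o(\nu_*)$. By Bernstein's inequality, a deviation $\eta\Lambda$ has probability $e^{-\Omega(\eta^2K\nu_*)}$, which is $o(K^{-3})$ by (3.2). ∎

### 3.5 Control of the noise

Put $\beta=\nu\nu_*$, so that $K\beta=s\Lambda$ and $K^2\beta=n\Lambda$. A Poisson sample is *admissible* if its exposure is at most $4\nu$ and its intensity is at most $4\nu\bar fe^\omega$. Let $\psi(u,g)=\mathbb E\log\ell(X)$ for a sample of exposure $u$ and intensity $g$. We write $X+X'$ for the pooled sample.

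**Lemma 4.** *Let $X,X'$ be independent admissible samples with exposures $u,u'$ and intensities $g,g'$.*

*(a) For every $\lambda>0$, $\ \log\mathbb Ee^{\lambda|\log\ell(X+X')-\log\ell(X)|}\le C_\lambda\nu_*\big(u'+\int g'e^{C_\lambda\omega}\big)$.*

*(b) For $|\lambda|\le1$, $\ \log\mathbb Ee^{\lambda(\log\ell(X)-\psi(u,g))}\le C\lambda^2\beta$.*

*(c) $|\psi(u,g)-\psi(u',g')|\le C\nu_*\big(|u-u'|+\int|g-g'|e^{C\omega}\big)$.*

*(d) $\log\mathbb E[\ell(X+X')/\ell(X)]\le C\nu_*\int|g'-u'\bar f|e^\omega$.*

The proof is in Appendix C.

We now split a candidate labeling into two parts. The first has few enough possible values for a union bound. The second is spread over so many true communities that its edges look like the null model.

Let $\tau=\lceil s/\log K\rceil$. For $z'\in\mathcal Z$, consider the cells $\{i:z_i=a,\ z_i'=b\}$, and let $sQ_{ab}$ be their sizes. Round $sQ_{ab}$ down to a multiple $sQ^\circ_{ab}$ of $\tau$. The *skeleton* of $z'$ is the set $S$ formed by the first $sQ^\circ_{ab}$ nodes of each cell, together with the labels $z'|_S$. Put
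$$x=\frac{|S|}n,\qquad x_b=\sum_aQ^\circ_{ab},\qquad\gamma_b=\max_aQ^\circ_{ab},\qquad\gamma=\frac1K\sum_b\gamma_b\le x .$$
Then
$$x\ge1-r(z',z)-o(1),\qquad 1-r(z',z)\ge2\gamma-1-o(1). \tag{3.4}$$
The first inequality holds because each of the $K$ matched cells loses fewer than $\tau$ nodes. For the second, classes with $\gamma_b>(1+\epsilon_n)/2$ have distinct dominant communities, and $\gamma_b\mathbf 1\{\gamma_b>(1+\epsilon_n)/2\}\ge2\gamma_b-1-\epsilon_n$.

There are at most $(K^2+1)^{K\log K}=e^{o(K^2)}$ matrices $Q^\circ$. Given $Q^\circ$, each node has at most $1+2\log K$ possible states in the skeleton. Hence there are $e^{o(n\log K)}$ skeletons.

Finally, for $|U|=s_0$, let $X_l(U)$ be the Poisson sample between $U$ and $\mathcal C_l\setminus U$, and let $V(U)=\sum_l\log\ell(X_l(U))$.

**Lemma 5.** *Assume $T\gtrsim n\log K$. In the Poisson model, the following hold w.h.p., with uniform error terms.*

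*(i) We have $L(z)=T+o(n\Lambda)$. For each skeleton, the sum over the $z'\in\mathcal Z$ having that skeleton satisfies*
$$\log\sum_{z'}e^{L(z')}\le x(1-c+c\gamma)\,T+(1-x)\,n\log K+o(n\Lambda).$$

*(ii) If $T\ge n\log K$, then every $U$ of size $s_0$ satisfies*
$$V(U)\le\Big(1-c+c\max_a\frac{|U\cap\mathcal C_a|}s\Big)K\Psi(\nu)+o(s\Lambda).$$
*If $U$ lies inside a community, then $V(U)=K\Psi(\nu)+o(s\Lambda)$.*

*Proof.* Let $M(y)=(f_{\theta_{ab}}(y)-\bar f(y))_{a,b}$. This symmetric matrix has independent centered entries on and above the diagonal, bounded by $\bar f(y)e^{\omega(y)}$. Hence $\mathbb E\|M(y)\|\lesssim\sqrt K\,\bar f(y)e^{\omega(y)}$ (Vershynin, 2018, Section 4.4). By Markov's inequality, w.h.p.
$$\int\|M\|e^\omega\le\sqrt K(\log K)^{1/4}. \tag{3.5}$$
Given $(\theta,z)$, disjoint sets of pairs carry independent Poisson samples. Let $L^\circ$ be the score of $z'$ computed from the pairs inside $S$ only. It depends on $z'$ only through the skeleton.

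*Control of $L-L^\circ$.* For $b\ne b'$, the remaining pairs of block $(b,b')$ have an exposure $u'$ and an intensity $g'$ with
$$g'-u'\bar f=\nu\,(Q^\top MQ-Q^{\circ\top}MQ^\circ)_{bb'} .$$
We have $\|Q\|,\|Q^\circ\|\le2$ and $\|Q-Q^\circ\|_F^2\le K\tau/s\lesssim K/\log K$. Lemma 4(d), Cauchy–Schwarz and (3.5) give
$$\log\mathbb E[e^{L(z')-L^\circ}\mid\theta,z]\lesssim\beta K\|Q-Q^\circ\|_F\int\|M\|e^\omega+K\beta=o(n\Lambda),$$
where the term $K\beta$ covers the diagonal blocks. A skeleton has at most $K^{(1-x)n}$ extensions. By Markov's inequality and a union bound over skeletons,
$$\log\sum_{z'}e^{L(z')-L^\circ}\le(1-x)n\log K+o(n\Lambda).$$

*Concentration of $L^\circ$.* By Lemma 4(b), $L^\circ$ deviates from $\mathbb E[L^\circ\mid\theta,z]$ by $\eta n\Lambda$ with probability $e^{-\Omega(\eta^2n\Lambda)}$. This allows a union bound over skeletons.

The conditional mean depends on the skeleton only through $Q^\circ$. By Lemma 4(c), changing one $\theta_{aa'}$ changes it by $O(\beta)$. By McDiarmid's inequality, it deviates from $\mathbb E[L^\circ\mid z]$ by $\eta K^2\beta$ with probability $e^{-\Omega(\eta^2K^2)}$. This allows a union bound over $Q^\circ$. Therefore $L^\circ=\mathbb E[L^\circ\mid z]+o(n\Lambda)$ uniformly. The same two steps give $L(z)=T+o(n\Lambda)$.

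*Mean of $L^\circ$.* For $b\ne b'$, the skeleton sample has exposure $\nu x_bx_{b'}$. Its intensity mixes independent parameters, indexed by unordered pairs $\{a,a'\}$, with weights at most $\gamma_b/x_b$. By Lemma 1, its mean score is at most
$$\Psi(\nu x_bx_{b'})\Big(1-c+c\frac{\gamma_b}{x_b}\Big)\le(1+o(1))\,\Psi(\nu)\,x_{b'}\big((1-c)x_b+c\gamma_b\big).$$
The diagonal blocks contribute $O(K\beta)$. Summing gives $\mathbb E[L^\circ\mid z]\le x(1-c+c\gamma)T+o(n\Lambda)$, which proves (i).

*Proof of (ii).* We apply the same steps to a single row. Let $q_a=|U\cap\mathcal C_a|/s$, round it down to $q^\circ$, and define $S\subset U$ as above. Put $x=|S|/s$. There are at most $(K+1)^{\log K}=e^{o(K)}$ vectors $q^\circ$, and at most $(K+1)^{\log K}(2e\log K)^s=e^{o(s\Lambda)}$ sets $S$. Each $S$ has at most $K^{(1-x)s}e^s$ extensions $U$.

Let $V^\circ(U)$ be the total score of the samples on $S\times(\mathcal C_l\setminus U)$, $l\in[K]$. Lemma 4(d) and (3.5) give
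$$\log\mathbb E[e^{V(U)-V^\circ(U)}\mid\theta,z]\lesssim\beta\sqrt K\,\|q-q^\circ\|\int\|M\|e^\omega=o(s\Lambda).$$
So $V(U)-V^\circ(U)\le(1-x)s\log K+o(s\Lambda)$ for all $U$.

Now replace $\mathcal C_l\setminus U$ by $\mathcal C_l\setminus S$ in $V^\circ(U)$. By Lemma 4(a), the absolute change has log-moment generating function $O_\lambda(\beta)=o(s\Lambda)$ at every fixed $\lambda$. It is therefore $o(s\Lambda)$ for all $e^{O(s\Lambda)}$ sets $U$. The new score depends only on $S$, so by Lemma 4(b) it is uniformly within $o(s\Lambda)$ of its conditional mean.

By Lemma 4(c), that mean is $\sum_l\psi(\nu x,\nu\sum_aq^\circ_af_{\theta_{al}})+o(s\Lambda)$. Changing $\theta_{al}$ changes this sum by $O(\beta(q^\circ_a+q^\circ_l))$, and the squares of these bounds sum to $O(K\beta^2)$. McDiarmid's inequality bounds the probability of a deviation $\eta K\beta$ by $e^{-\Omega(\eta^2K)}$, which allows a union bound over $q^\circ$. Lemma 1 now gives
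$$V(U)\le\big((1-c)x+c\max_aq_a\big)K\Psi(\nu)+(1-x)s\log K+o(s\Lambda).$$
Since $s\log K\le K\Psi(\nu)/2$ and $c\le1/2$, the right side is largest at $x=1$.

Finally, at most $K4^s=e^{o(s\Lambda)}$ sets $U$ lie inside a community. For these, Lemma 4(b,c) and Hoeffding's inequality along each row of $\theta$ give the stated equality. ∎

## 4 Examples

### 4.1 Polynomially many communities

Let $K=n^\chi$ with $1/2<\chi<1$, and let $D=n^{\chi-1/2}\sqrt{\lambda\log n}$ for a constant $\lambda$. Then $\nu\to0$ polynomially fast and $D\nu=\lambda\log n$. Expanding over samples with zero or one point gives
$$\mathcal E_0(\rho)=(\lambda e(\rho)+o(1))\log n,\qquad e(\rho)=\iint\big(\rho+k-(1+\rho)k^{1/(1+\rho)}\big)\,\bar f\otimes\bar f .$$
If $\lambda I_1<4\chi$, only $o(n)$ nodes can be correctly labeled. If $\lambda I_1>4\chi$, put $\zeta=\max_\rho\{\lambda e(\rho)-\rho\chi\}>0$. The optimal rate is $n^{-\zeta+o(1)}$ when $\zeta<1$, and recovery is exact when $\zeta>1$.

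Without covariates, $k$ is the constant $1+\operatorname{Var}(w)$. In this regime, the thresholds of an SBM with a random connectivity matrix therefore depend on $\pi$ only through its variance.

### 4.2 A polynomial-time test

The classical comparison of common neighbors also avoids estimating parameters. Let $h=\frac12\iint(\sqrt k-1)^2\bar f\otimes\bar f>0$ and
$$R_{ii'}=\sum_jA_{ij}A_{i'j}\log k(G_{ij},G_{i'j})-np^2\operatorname{Var}(w).$$

**Proposition 1.** *If $hD^2\ge(2+\varepsilon)n\log n$, then w.h.p. $R_{ii'}>0$ exactly for the pairs $i\neq i'$ with $z_i=z_{i'}$.*

*Proof.* Given $(\theta,z)$, the summands are independent. Apply $1+t\le e^t$ to each factor of the moment generating function, and then Hoeffding's inequality along each row and each pair of rows of $\theta$. Note that $\iint k\,\bar f\otimes\bar f=1+\operatorname{Var}(w)$. W.h.p. over $(\theta,z)$, we obtain $\log\mathbb E[e^{-R_{ii'}/2}\mid\theta,z]\le-(h-o(1))np^2$ for all pairs with $z_i=z_{i'}$. The same bound holds for $e^{R_{ii'}/2}$ for all other pairs. A union bound concludes. ∎

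For $K\gg n^{3/4}(\log n)^{1/4}$, this test already succeeds with fewer edges than blocks. In the second regime of Corollary 1, the degree it needs exceeds $D^*$ by a factor of order $n/K$.

## 5 Conclusion and perspectives

We have determined how many generic communities a sparse network can resolve, and how accurately. The partition can be recovered long after the block parameters have stopped being estimable.

Three questions remain open. We do not know whether $D^*$ can be reached in polynomial time. Our estimator uses $\pi$, and an adaptive version would be useful. Communities of size $O(\log n)$ are outside our analysis.

# Supplementary Material

For $a_n\to\infty$, call a family of random variables $\xi$ *$a_n$-negligible* if, for every fixed $\lambda$, $\log\mathbb E[e^{\lambda|\xi|}\mid\theta,z]=o(a_n)$ uniformly. For any fixed $\eta,C>0$, we then eventually have $\mathbb P(|\xi|>\eta a_n)\le e^{-Ca_n}$. So any $e^{O(a_n)}$ such variables are w.h.p. all $o(a_n)$.

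For a Poisson process of intensity $g$, Campbell's formula reads $\log\mathbb Ee^{\sum_y\phi(y)}=\int g(e^\phi-1)$. Thus the weight of the edges on $N$ given pairs has log-moment generating function $O_\lambda(Np)$. For the duplicates on these pairs, it is $O_\lambda(Np^2)$.

## A Proof of Theorem 1

Lemma 2 gives $\mathcal E\asymp\Lambda$. We analyze Algorithm 1, taking $J=\emptyset$ in Section 3.4. Note that there are $e^{O(s\Lambda)}$ pairs $(i,U)$.

### A.1 Rough labels

By (2.1), deleting edges changes every score by at most their total weight. By (3.2), the weight of all duplicates and all edges touching $W$ is $n\Lambda$-negligible. Hence, w.h.p., every $\hat z^W$ has Poisson score at least $T-o(n\Lambda)$. By Lemma 5(i), its skeleton satisfies
$$cx(1-\gamma)T+(1-x)(T-n\log K)\le o(n\Lambda).$$
This forces $x,\gamma\to1$. By (3.4), there is a deterministic $\delta_n\to0$ such that w.h.p. $r(\hat z^W,z)\le\delta_n$ for all $W$.

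### A.2 Cores

Fix $(i,U)$. Condition on $\theta$, $z$ and the edges not touching $W$, which determine $\hat z^W$. We set the error variables below to zero if $r(\hat z^W,z)>\delta_n$. Otherwise, permute the labels of $\hat z^W$ to match $z$. Let $B$ consist of $i$ and the mislabeled nodes, so that $|B|=o(n)$.

Restore the duplicates in $\hat X_l(U)$. After the pairs in $U\times B$ are removed, $\hat X_l(U)$ and $X_l(U)$ coincide for every $l$. By Lemma 4(a), each of the two removals changes the total score by a variable with log-moment generating function $O_\lambda(\nu_*ps|B|)=o(s\Lambda)$. The duplicates contribute $O_\lambda(snp^2)=o(s\Lambda)$. Therefore, w.h.p., for all $(i,U)$,
$$\sum_l\log\ell(\hat X_l(U))=V(U)+o(s\Lambda).$$

Apply Lemma 5(ii), recalling that $K\Psi(\nu)\asymp s\Lambda$. If $\eta_n\to0$ slowly enough, every $U$ inside a community is accepted, and every accepted $U$ differs from some community by $o(s)$ nodes. Each run therefore has exactly one core per community. We index the cores so that $|U_b\triangle\mathcal C_b|=o(s)$. The alignment in the output step is then correct.

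### A.3 Predictors

Under the same conditioning, consider
$$\Delta=\frac1s\sum_{j\ne i}\omega\big(\hat X_{\hat z^W_j}(U)\,\triangle\,X_{z_j}(U)\big).$$
An edge from $U$ to a node $j'$ is counted for at most $4s$ indices $j$. If it is not a duplicate and $j'\notin B$, it is counted only for those $j\in B$ with $z_{j'}\in\{z_j,\hat z^W_j\}$.

So the coefficients of the edges in $\Delta$ are at most $4$. For non-duplicates, their average over $j'$ is $O(|B|/n)=o(1)$. By Campbell's formula, $\Delta$ is $sD$-negligible. Hence $\Delta=o(sD)$ for all $(i,U)$.

If $|U\triangle\mathcal C_b|=o(s)$, then $X_l(U)$ and $X_{bl}$ differ only by edges that touch $U\triangle\mathcal C_b$ or lie inside $\mathcal C_b$. The total weight of these edges is also $sD$-negligible. Let $\hat X_{bj}$ be the sample that defines $\hat F_{bj}$. Since $s^2D/n=\nu$, we obtain, uniformly in $i$ and $b$,
$$\frac1n\sum_{j\ne i}\omega(\hat X_{bj}\triangle X_{bz_j})=o(\nu). \tag{A.1}$$

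Let $\operatorname{dist}(g,g')=\sup_y|\log(g(y)/g'(y))|/\omega(y)\le1$. We claim that, uniformly in $i$ and $b$,
$$\frac1n\sum_{j\ne i}\operatorname{dist}(\hat F_{bj},F_{bz_j})=o(\nu_*). \tag{A.2}$$
For bounded $\nu$, this follows from (A.1), because samples with the same points give the same predictor. For $\nu\to\infty$, we have $\operatorname{dist}(\hat f(X),\hat f(X'))\lesssim\omega(X\triangle X')/\nu$. In addition, the variables $\operatorname{dist}(\hat f(X_{bl}),f_{\theta_{bl}})$ are bounded, independent over $l$ and of mean $o(1)$. Hoeffding's inequality and a union bound over $b$ give (A.2).

### A.4 Classification

Let $\rho$ attain $\mathcal E$, and let $a=z_i$. Step 3 maximizes
$$\sigma_b=\sum_jA_{ij}\log\frac{\hat F_{bj}(G_{ij})^\alpha}{m_\rho(G_{ij})}.$$
The function $h_t$ is bounded and Lipschitz for $\operatorname{dist}$. By (A.2), Lemma 3 and (3.3), for $t=(-\rho,0,0)$ and $t=(-\rho,1,0)$,
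$$p\sum_{j\ne i}h_t(\theta_{az_j};\hat F_{aj},\hat F_{bj},\bar f)\le-\mathcal E_0(\rho)+o(\Lambda)\qquad\text{for all }b\ne a. \tag{A.3}$$

Let $\mathcal G_i$ be the event that the cores of run $i$ are as in A.2 and that (A.3) holds, with deterministic error terms. W.h.p. all the $\mathcal G_i$ hold. Each $\mathcal G_i$ is determined by $\theta$, $z$ and the edges not touching $i$.

Given these variables, $\log\mathbb Ee^{t_1\sigma_a+t_2\sigma_b}$ is at most the left side of (A.3) plus $O(np^2)=o(\Lambda)$. By separating the cases $\sigma_a\le\log K$ and $\sigma_a>\log K$, we see that
$$\mathbf 1\{\exists b\ne a:\sigma_b\ge\sigma_a\}\le K^\rho e^{-\rho\sigma_a}\Big(1+\frac1K\sum_{b\ne a}e^{\sigma_b}\Big).$$
So the probability that $\mathcal G_i$ holds and $i$ chooses a wrong core is at most $2e^{-\mathcal E+o(\Lambda)}$. Markov's inequality and $\mathcal E\asymp\Lambda\to\infty$ finish the proof. ∎

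## B Proof of Theorem 2

We work in the Poisson model.

### B.1 Part (i)

By thinning, a larger $p$ can only help. So we may assume $T=(1-\varepsilon)n\log K$.

The quantity $K^{-n}\sum_{z'\in[K]^n}e^{L(z')}$ is the likelihood ratio of the data against the null model. It is therefore at least $e^{-n}$ with probability at least $1-e^{-n}$. On the other hand, (3.4) and Lemma 5(i) show that, for fixed $\delta>0$, w.h.p.
$$\sum_{z'\in\mathcal Z:\ r(z',z)\le1-\delta}e^{L(z')}\le K^{n(1-\varepsilon\delta+o(1))}.$$
Let $z'$ be drawn from the posterior, independently of $z$ given the data. It is marginally uniform, so it lies in $\mathcal Z$ w.h.p. Hence $r(z',z)\to1$ in probability.

Let $\mathcal A(z)$ be the set on which $\hat z$ agrees with $z$ under an optimal permutation. On $\mathcal A(z)\cap\mathcal A(z')$, the labelings $z$ and $z'$ agree up to a permutation. By Jensen's inequality,
$$\big(\mathbb E[1-r(\hat z,z)]\big)^2\le\frac1n\sum_i\mathbb E\big[\mathbb P(i\in\mathcal A(z)\mid\text{data})^2\big]\le\mathbb E[1-r(z',z)]\to0. \qquad∎$$

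### B.2 Part (ii)

Fix a small $\eta>0$ and a set $J$ of $\lceil n/\log K\rceil$ nodes. W.h.p. $\max_a|J\cap\mathcal C_a|=o(s)$. Reveal the labels outside $J$, and also reveal $\theta$ if $\nu\to\infty$.

**Many nodes are ambiguous.** Condition on $\theta$, $z$ and the edges not touching $J$. We may assume that Lemma 3 holds at the finitely many values of $t$ used below. For $i\in J$ with $z_i=a$, let
$$\sigma_b=\sum\log\big(F_{bz_j}(y)^\alpha/m_\rho(y)\big),$$
where the sum runs over the edges from $i$ to nodes $j\notin J$, with covariates $y$. These scores are independent over $i$. By Campbell's formula, $(\sigma_a,\sigma_b,\sigma_{b'})$ has log-moment generating function $\Gamma(t)+o(\Lambda)$.

Let $\rho$ attain $\mathcal E$, and put $\kappa=\mathcal E_0'(\rho)$. Since $\mathcal E>0$, we have $\rho>0$. Hence $\kappa\ge\log K$, with equality unless $\rho=1$. At $t^*=(-\rho,1,0)$, differentiation gives
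$$\partial_1\Gamma=\partial_2\Gamma=D\int m_\rho^{1+\rho}\,\mathbb E\Big[\frac{F^\alpha}{m_\rho}\log\frac{F^\alpha}{m_\rho}\Big]=\kappa .$$
By (3.1), the second derivatives of $\Gamma$ are $O(\Lambda)$ on bounded sets.

Let $\mathcal B_b=\{|\sigma_a-\kappa|\le\eta\Lambda,\ |\sigma_b-\kappa|\le\eta\Lambda\}$. Under the law tilted by $t^*$, Chernoff's bound with a small fixed increment of $t$ shows that $\mathcal B_b$ has probability $1-o(1)$. Undoing the tilt, and using (3.3) and $(1-\rho)\kappa=(1-\rho)\log K$, we get
$$\mathbb P(\mathcal B_b)\ge K^{-1}e^{-\mathcal E-3\eta\Lambda}.$$
Markov's inequality at $t=(-\rho,1,1)$ and $\kappa\ge\log K$ give
$$\mathbb P(\mathcal B_b\cap\mathcal B_{b'})\le K^{-2}e^{-\mathcal E+4\eta\Lambda}.$$
By the second moment method, $\mathbb P(\bigcup_{b\ne a}\mathcal B_b)\ge e^{-\mathcal E-13\eta\Lambda}$.

Put $N=ne^{-\mathcal E-14\eta\Lambda}$. For small $\eta$, this diverges, since $\Lambda\asymp\mathcal E\le(1-\varepsilon)\log n$. By independence, w.h.p. at least $2N$ nodes of $J$ have a wrong label $b$ with $\sigma_b-\sigma_a\ge-2\eta\Lambda$.

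**Comparison with the exact likelihood.** Let $Y_b$ be the exact log-likelihood of giving node $i$ the label $b$, with all other labels true, up to a term independent of $b$. We claim that $Y_b-Y_b^\circ$ is $\Lambda$-negligible, where
$$Y^\circ_b=\sum\log\frac{F_{bz_j}(y)}{\bar f(y)}+p\sum_{j\notin J}\Big(1-\int F_{bz_j}\Big)$$
and the first sum runs over the same edges as $\sigma_b$. If $\nu\to\infty$, the difference is at most $o(D)$ plus the weight of the edges from $i$ to $J$, so the claim holds.

Suppose that $\nu$ is bounded. Let $P_l$ be the sample between $i$ and $\mathcal C_l\setminus\{i\}$. Let $X'_{bl}$ be the sample of the whole block $(b,l)$ without node $i$. Then
$$Y_b=\sum_l\log\frac{\ell(X'_{bl}+P_l)}{\ell(X'_{bl})}.$$
Evaluate each term by (2.1), adding first the points of $P_l$ and then its exposure, which is $O(D/K)=o(\nu)$. All block exposures involved are $\nu+o(\nu)$. Given $(\theta,z)$, the point terms of $Y_b$ and $Y_b^\circ$ in column $l$ compare as follows.

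- If $P_l$ has no point, both vanish.
- If $P_l$ has one point, leading outside $J$, and $X'_{bl}$ has the same points as $X_{bl}$, they differ by $o(\nu)$. This has probability $O(D/K)$.
- If $P_l$ has one point $y$, leading into $J$, and $X'_{bl}$ has no point, they differ by $O(\nu\omega(y))$. This has probability $o(D/K)$.
- In all other cases they differ by at most $2\omega(P_l)$. These cases have total probability $o(\nu D/K)$.

The exposure terms differ by $o(D/K)(\nu+\mathbf 1\{X_{bl}\text{ has a point}\})$, unless $X'_{bl}+P_l$ has a point outside $X_{bl}$. That exception has probability $o(\nu)$, and the difference is then $O(D/K)$.

The counts are Poisson, and given the counts the weights of the points have bounded exponential moments. So the difference $\xi_l$ in column $l$ satisfies $\mathbb E[e^{\lambda|\xi_l|}\mid\theta,z]=1+o(\nu D/K)$. The columns are conditionally independent and $\nu D\asymp\Lambda$, which proves the claim.

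Since $K=e^{O(\Lambda)}$, the probability that $\max_b|Y_b-Y_b^\circ|>\eta\Lambda$ is at most $e^{-C\Lambda}$ for every fixed $C$. By Markov's inequality, w.h.p. this happens for fewer than $N$ nodes. By Lemma 3, $Y_b^\circ-Y_a^\circ=(\sigma_b-\sigma_a)/\alpha+o(\Lambda)$. Hence, w.h.p., at least $N$ nodes of $J$ are *movable*: some change of that node's label alone multiplies the posterior weight of $z$ by at least $e^{-7\eta\Lambda}$.

**Conclusion.** Give each class of $\hat z$ the most frequent revealed label among its members, and call the result $\tilde z$. A class that differs from its matched community by fewer than $s/4$ nodes receives the right label. In any other class, the correctly matched nodes number at most $2s$, which is at most eight times this difference. So $\tilde z$ has at most $17n\,r(\hat z,z)$ errors, with no permutation needed.

We finish by a counting argument of the kind used by Vassaux and Massoulié (2025, Lemma 1). Put $H=17ne^{-\mathcal E-22\eta\Lambda}$. Consider a labeling of $J$ within Hamming distance $H$ of $\tilde z$ that has $N$ movable nodes. At least $N-H$ of its moves start at a node where it agrees with $\tilde z$. Any labeling results from at most $H+1$ such moves. The total posterior mass of the labelings considered is therefore at most
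$$\frac{(H+1)\,e^{7\eta\Lambda}}{N-H},$$
which tends to $0$ for small $\eta$. Thus $r(\hat z,z)>e^{-\mathcal E-22\eta\Lambda}$ w.h.p. Since $\eta$ is arbitrarily small and $\Lambda\asymp\mathcal E$, the result follows. ∎

## C Proof of Lemma 4

(a) Add first the exposure and then the points of $X'$. Writing $|X|$ for the number of points, (2.1) and (3.1) give
$$|\log\ell(X+X')-\log\ell(X)|\le Cu'(\nu_*+\mathbf 1\{|X|\ge1\})+C\nu_*\,\omega(X')+\omega(X')\mathbf 1\{|X|+|X'|\ge2\}.$$
By Hölder's inequality, we may treat the three terms separately. For $\nu\ge1$, Campbell's formula suffices.

Let $\nu<1$. The first term is bounded and has mean $O(\nu u')$. For the second, use Campbell's formula and $e^{\nu t}-1\le\nu e^t$ for $t\ge0$. For the third, put $\delta=\int g'e^{\lambda\omega}=O_\lambda(\nu)$. Its moment generating function at $\lambda$ is at most
$$1+\delta\,\mathbb E|X|+\sum_{j\ge2}\frac{\delta^j}{j!}=1+O_\lambda(\nu\delta).$$

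(b) Let $Z=\log\ell(X)$. If $\nu<1$, part (a) with an empty first sample gives $\mathbb E[Z^2e^{|Z|}]\lesssim\mathbb Ee^{2|Z|}-1\lesssim\nu^2$. A Taylor expansion concludes.

If $\nu\ge1$, split the points into $\lceil\nu\rceil$ i.i.d. Poisson processes $X^{(j)}$ and reveal them in turn. By (2.1), the increments of the Doob martingale of $Z$ are bounded in absolute value by $\omega(X^{(j)})+\mathbb E\omega(X^{(j)})$. Each increment therefore has conditional moment generating function at most $e^{C\lambda^2}$.

(c) Compare both samples with one of exposure $\min(u,u')$ and intensity $\min(g,g')$. Then apply (a) and Jensen's inequality.

(d) Let $\phi(\theta)=\int(g'-u'\bar f)(f_\theta/\bar f-1)$ and $\delta=\int|g'-u'\bar f|e^\omega$. By Campbell's formula, $\mathbb E[\ell(X+X')/\ell(X)\mid X]$ is the posterior mean of $e^{\phi(\theta)}$ given $X$. Since $|\phi|\le\delta$, this settles the case $\nu\ge1$.

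If $\nu<1$, then $\delta=O(\nu)$. Note that $\phi$ has mean zero under $\pi$. When $X$ has no point, the posterior density is $1+O(\nu)$, so the posterior mean of $e^\phi$ is $1+O(\nu\delta)$. Otherwise it is $1+O(\delta)$, and this happens with probability $O(\nu)$. ∎
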